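# Must every patient be simulated? Exact simulation of Thompson's response-adaptive trial in subpolynomial time

Claude

*Autonomous unpublished manuscript*

## Abstract

The operating characteristics of Bayesian response-adaptive randomisation (BRAR) are usually found by simulating many trials. Each allocation depends on all earlier responses, so existing exact methods process the patients one at a time. Efforts to speed them up have concentrated on the cost per patient.

We show that the patients need not be processed individually. Consider Thompson's untuned, fully sequential rule with binary responses, fixed Beta priors with rational parameters at least 1, a fixed number of arms, and response probabilities bounded away from 0 and 1. The final counts of a trial with $n$ patients can be drawn from their exact distribution in $\exp(O(\sqrt{\log n\log\log n}))=n^{o(1)}$ expected bit operations. For two arms, $(\log n)^{O(1)}$ operations suffice. The bounds allow any burn-in and hold uniformly over null and alternative scenarios. They also hold if the trial may stop for superiority after every patient, for all thresholds outside a set of vanishing measure. The proof shows that the distribution of a long stretch of the trial has very few non-negligible Fourier coefficients. The results are asymptotic, and no speed-up is claimed at clinical sample sizes.

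## 1. Introduction

The rule of Thompson (1933) assigns each patient to a treatment with the posterior probability that it is the best one. The type I error rate, power and patient benefit of the resulting trial have no known closed form. They can be computed by a recursion over all states (Baas et al., 2025), but $k$ arms and $n$ patients give of order $n^{2k}$ states. Designs are therefore commonly calibrated by simulation.

Kaddaj et al. (2024) identified the cost of these simulations as a limit on the range of scenarios that a designer can examine. They showed that approximating the posterior probabilities can distort inference, and gave an exact recursion costing $O(k2^kn)$ operations per trial. Drawing one posterior sample per arm and patient is also exact, and also takes time linear in $n$. Yet the final counts, on which the analysis rests, occupy only $O(\log n)$ bits. This raises the question of whether linear time is necessary.

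Some approximate methods avoid following individual patients. These include the diffusion limits of Fan and Glynn (2021), Kuang and Wager (2024) and Han (2026), the Q-approximation of Gentile et al. (2026), and the tau-leaping of Gillespie (2001). Exact sublinear methods are known for other processes. Binomial variables can be generated in polylogarithmic time (Farach-Colton and Tsai, 2015). Population protocols and reaction networks with $n$ agents can be advanced by about $\sqrt n$ interactions at once (Berenbrink et al., 2020; Petrack and Doty, 2025). The latter methods use the fact that a short run of interactions involves distinct agents, whereas in BRAR every response changes the next allocation probabilities. We know of no earlier exact sublinear simulation of BRAR.

Our main result is an exact simulation in expected time $n^{o(1)}$ for any fixed number of arms, and in polylogarithmic time for two arms. It concerns the untuned rule with response probabilities bounded away from 0 and 1, and needs no gap between the arms. We also cover a superiority analysis after every patient, provided the threshold is not extremely close to an attainable posterior probability.

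The algorithm leaps over many patients at once. Within a leap, noise in the responses passes through the allocation rule and smooths the distribution of the allocation counts. This is a discrete form of hypoellipticity (Hörmander, 1967), which Han (2026) used for the limiting diffusion of Gaussian Thompson sampling. We need a quantitative version for the finite trial, including states in which the arms have very different sample sizes. We obtain it from the martingale property of posterior probabilities.

Several of our tools are borrowed. These are thinning (Lewis and Shedler, 1979), rejection sampling (Devroye, 1986), the exchange of increments to bound a characteristic function (Diaconis and Hough, 2021), and the use of a rare brute-force correction to make a sampler exact (see, for example, Göbel et al., 2024).

Section 2 states the results and the algorithm. Section 3 examines one leap, and Section 4 treats continuous monitoring. Section 5 discusses limitations. Proofs are in Appendix A.

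## 2. Methods

### 2.1 Introductory notation

Fix the number of arms $k$, a constant $\kappa\in(0,1/2)$, and independent Beta priors with rational parameters at least 1. Arm $j\in\{0,\dots,k-1\}$ has response probability $p_j\in[\kappa,1-\kappa]$. The *state* $x=(\alpha_j,\beta_j)_j$ lists the posterior parameters, and $X_s$ is the state after $s$ patients. We mostly use the coordinates
$$t_j=\alpha_j+\beta_j,\qquad d_j=\alpha_j-p_jt_j.$$

Let $f_j$ and $F_j$ be the posterior density and distribution function of the log-odds of arm $j$. The posterior probability that arm $i$ is best is
$$P_i(x)=\int f_i\prod_{j\ne i}F_j.$$
After a burn-in of $B\ge0$ patients per arm, simple BRAR (S-BRAR) assigns patient $s+1$ to arm $j$ with probability $P_j(X_s)$.

Let $x+e_{jy}$ be the state after a further response $y\in\{0,1\}$ on arm $j$, and put $\Delta_{ij}(x)=P_i(x+e_{j1})-P_i(x+e_{j0})$. The incomplete beta recurrences used by Cook (2003) and Kaddaj et al. (2024) give
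$$\Delta_{ij}=-\Big(\frac1{\alpha_j}+\frac1{\beta_j}\Big)\int f_if_j\prod_{l\ne i,j}F_l\quad(i\ne j),\qquad \Delta_{jj}=-\sum_{i\ne j}\Delta_{ij}.\tag{1}$$
Posterior probabilities are martingales under the predictive distribution, so
$$P_i(x+e_{jy})-P_i(x)=(y-\alpha_j/t_j)\Delta_{ij}(x).\tag{2}$$

A threshold $c\in(0,1)$ is *separated* if $|P_j(x)-c|\ge n^{-4k}$ for every arm and every state with at most $n$ patients. Only a set of thresholds of measure $O(n^{-2k})$ fails this condition. It ensures that $O(\log n)$ digits decide whether $P_j(x)>c$.

Time means bit operations on a machine with fair coins. The inputs $p_j$ and $c$ are rationals with $O(\log n)$ bits. The letters $C$ and $c_0$ denote positive constants that may change from line to line. They depend only on $k$, $\kappa$, the priors and the constant in this bit length.

A quantity is *negligible*, written $\mathrm{negl}$, if it is uniformly $O(n^{-a})$ for every fixed $a$. We assume throughout that $n$ exceeds a suitable constant, since smaller trials can be simulated directly.

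### 2.2 Simulating a trial

**Theorem 2.1.** *Under the assumptions of Section 2.1, there is a constant $C$ such that the following hold, with*
$$\mathcal C_k(n)=\begin{cases}(\log n)^C,&k=2,\\ \exp\big(C\sqrt{\log n\log\log n}\big),&k\ge3.\end{cases}$$

*(a) For any non-empty $\mathcal P\subseteq\{kB,\dots,n\}$, the states $(X_s)_{s\in\mathcal P}$ of an S-BRAR trial can be sampled from their exact joint distribution in expected time $O(|\mathcal P|\,\mathcal C_k(n))$.*

*(b) Let $c$ be separated. Let $\bar T$ be the first $s\in\{kB,\dots,n\}$ with $\max_jP_j(X_s)>c$, or $n$ if there is none. Then $(\bar T,X_{\bar T})$ can be sampled from its exact distribution in expected time $O(\mathcal C_k(n))$.*

*Both bounds are uniform in $p\in[\kappa,1-\kappa]^k$, $B\le n/k$ and $c$.*

The proof is in Appendix A.1. Averaging independent runs gives the operating characteristics studied by Kaddaj et al. (2024).

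**Corollary 2.2.** *Suppose that superiority is tested at a separated threshold, either at the times in $\mathcal P$ or after every patient. Then $O(\varepsilon^{-2})$ runs of the corresponding sampler estimate each of the following to within $\varepsilon$ with probability $0.95$: the type I error rate, the power, and the mean and variance of the proportion of patients on the superior arm.*

### 2.3 The algorithm

Put
$$\Lambda=\lceil\log^2n\rceil,\qquad K_0=\Lambda^{16kD},\qquad K=K_0^3,\qquad R=K^{50},$$
where $D=1$ for $k\le2$ and $D=\lceil\sqrt{\log n/\log\log n}\,\rceil$ otherwise. Our target cost is then $R^{O(1)}$.

A state is *regular* if $|d_j|\le\Lambda\sqrt{t_j}$ for all $j$. For part (a) of the theorem, the *influence* of one patient on arm $j$ is $\iota_j=1/t_j$. For part (b), we take $\mathcal P=\{n\}$ and use the larger influence defined in Section 4.

Given a state $x$ and a set $J$ of arms, let $\mathcal D(x)$ be the set of complex states $x'$ that agree with $x$ outside $J$ and satisfy
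$$|t_j'-t_j|\le t_j/\Lambda^3,\qquad |d_j'-d_j|\le\sqrt{t_j}/\Lambda^3\qquad(j\in J).$$

**Algorithm 1.** After the burn-in, repeat the following pass from the current state $x$ until the trial ends.

1. Compute rationals $w_j\in[P_j(x)+1/n,\,P_j(x)+2/n]$ and $\hat\iota_j\in[\iota_j,2\iota_j]$. Set
$$J=\{j:w_j\ge3/n,\ \hat\iota_j\le R^{-4}\},\qquad \rho=4k\sum_{j\notin J}w_j.$$
2. If $\rho\ge1$ or $x$ is not regular, simulate one patient and end the pass.
3. Let $j^*$ maximise $w_j$. It lies in $J$, since $w_{j^*}\ge1/k$. Define an allocation rule $Q$ as follows. On $\mathcal D(x)$, take $P$ and transfer the probability of all arms outside $J$ to $j^*$. Elsewhere, take $Q=P$.
4. Let $L_{\max}$ be the smaller of $\lfloor\min_{j\in J}(R^3w_j\hat\iota_j)^{-1}\rfloor$ and the number of patients until the next time in $\mathcal P$.
5. Regard each patient as *marked* independently with probability $\rho$. Draw $L$, the smaller of $L_{\max}$ and the number of patients before the first mark.
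6. **Leap:** draw the state after $L$ patients allocated by $Q$, applying the stopping rule in case (b).
7. If $L<L_{\max}$ and the trial has not stopped, allocate the marked patient with probabilities $(P-(1-\rho)Q)/\rho$ and draw the response.

The rule $Q$ is still updated after every patient, so Step 6 contains the whole difficulty.

**Lemma 2.3.** *Step 6 can be carried out exactly in expected time $R^{O(1)}$.*

This rests on the following regularity of posterior probabilities.

**Lemma 2.4.** *Let $x$ be a state with at most $n$ patients, and suppose that $t_j\ge\Lambda^3$ and $|d_j|\le2\Lambda\sqrt{t_j}$ for $j\in J$. Each $P_i$ extends holomorphically to $\mathcal D(x)$. Uniformly for $x'\in\mathcal D(x)$:*

*(i) $P_i(x')=(1+o(1))P_i(x)+\mathrm{negl}$.*

*(ii) Changing only the coordinates of arm $j$ changes $P_i$ by at most $4P_j(x)+\mathrm{negl}$.*

*(iii) If $x'$ is real, then $\Delta_{ij}(x')=(1+o(1))\Delta_{ij}(x)+\mathrm{negl}$ for all $i,j$. Moreover, the posterior at $x'$ of the response probability of each arm $j\in J$ has negligible mass outside $p_j\pm C\Lambda/\sqrt{t_j}$.*

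## 3. Investigation of a single leap

### 3.1 Scaling

Fix a leap of length $L\ge1$ from $x$, and ignore stopping for now. A *window* $(x',\ell)$ is a run of $1\le\ell\le L$ patients allocated by $Q$ from a state $x'$. Put $m_j=\max(\ell w_j,1)$. In this window a state $x''$ has coordinates $z=(\tau_j,\zeta_j)_{j\in J}$, where
$$\tau_j=\frac{t_j''-t_j'}{m_j},\qquad \zeta_j=\frac{d_j''-d_j'}{\sqrt{m_j}}.$$
We write $|z|$ for the maximum norm. We only use starting states $x'$ whose coordinates in the window $(x,L)$ are at most $\Lambda^2$.

Since $m_j\le t_j/R^3$, the complex polydisc $|z|\le R$ lies in $\mathcal D(x)$. By Lemma 2.4, for $j\in J$ we have $|Q_j|\le Cw_j$ there, and $Q_j\ge c_0w_j$ at its real points.

A response $y$ on arm $j$ moves $(\tau_j,\zeta_j)$ by
$$v_{jy}=\big(1/m_j,\ (y-p_j)/\sqrt{m_j}\big).$$
The *frozen walk* is the process with these steps and the constant allocation probabilities $Q_j(0)$.

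We use the inequality of Freedman (1975): a martingale started at zero, with increments bounded by $b$ and total conditional variance at most $v$, reaches absolute value $a$ with probability at most $2\exp(-a^2/(2v+2ab))$. Within a window, each coordinate has increments at most 1, and total drift and variance at most $C$. Hence the scaled path $Z_s$ satisfies
$$\mathbb P\Big(\max_{s\le\ell}|Z_s-Z_0|>\Lambda\Big)=\mathrm{negl}.\tag{3}$$
The same holds for the frozen walk from any starting point.

### 3.2 Why are few Fourier coefficients enough?

A *frequency* is a vector $\theta=(\theta_{jy})_{j\in J,\,y\in\{0,1\}}$ with entries in $[-\pi,\pi]$ and $\theta_{j^*0}=0$. Let $a_s$ be the arm and response of patient $s$, and give phase zero to arms outside $J$. The characteristic function of the window is
$$\varphi(\theta)=\mathbb E\exp\Big(\mathrm i\sum_{s=1}^{\ell}\theta_{a_s}\Big).$$
With $\xi_j=p_j\theta_{j1}+(1-p_j)\theta_{j0}$, define
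$$g(z)=\ell\sum_{j\in J}\xi_j\big(Q_j(z)-Q_j(0)\big),\qquad G=\sup_{|z|\le\Lambda^4}|g(z)|,\qquad \sigma^2=\ell\sum_{j\in J}w_j(\theta_{j0}^2+\theta_{j1}^2).$$
The supremum is over complex $z$. Here $\sigma$ measures the fluctuation of the phase without adaptation, while $G$ measures the fluctuation that adaptation adds. Lemma 2.4(ii) and Cauchy's estimate give
$$|\partial g/\partial\tau_j|+|\partial g/\partial\zeta_j|\le C\ell w_j/R\qquad(|z|\le R/2).\tag{4}$$
Call arm $j$ *large* if $\ell w_j\ge\sqrt R$.

**Lemma 3.1.** *There is a real polynomial $\bar g$ of degree at most $D$ in the coordinates of the large arms, with $\bar g(0)=0$ and $|g-\bar g|\le(G+1)R^{-1/4}$ on $|z|\le\Lambda^4$.*

This is the only place where two arms are treated differently. For them, $g$ is nearly linear.

Call a law on $\mathbb R$ *spread* if it gives mass at most $1/(8kD)$ to every interval of length $2\Lambda^{-3}$.

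**Lemma 3.2.** *Suppose that $G\ge1$.*

*(i) Let $S\subseteq[-\Lambda^4,\Lambda^4]^{2|J|}$ be a product set in which every factor belonging to a large arm supports a spread law. Then the oscillation of $g$ on $S$ is at least $G/(4K_0)$.*

*(ii) Run the frozen walk for $\lfloor\ell/\Lambda^3\rfloor$ steps from a real point with $|z|\le\Lambda^3/2$. With probability at least $1/2$, it ends at a point $z'$ with $|z'-z|\le\Lambda$ and $|\partial g/\partial\zeta_j(z')|\ge G/K$ for some large arm $j$.*

Part (ii) is where the Bayesian form of the rule matters. By the martingale property, a combination of posterior probabilities can depend on the sample sizes only if it also depends on the responses. The responses are noisy, and this produces cancellation in $\varphi$.

**Lemma 3.3.** *(i) If $G+\sigma\ge K^7$, then $\varphi(\theta)$ is negligible.*

*(ii) If $G+\sigma\le K^{10}$, then $\varphi(\theta)$ can be computed with negligible error in time $R^{O(1)}$.*

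Thus every coefficient is either negligible or cheap to compute. Appendix A.2 shows that only $R^{O(1)}$ of them are needed.

## 4. Case study: An analysis after every patient

Under continuous monitoring, leaps must shorten as a posterior probability approaches the threshold. At a state where the trial has not stopped, put $\gamma_i=c-P_i(x)\ge n^{-4k}$ and
$$\iota_j(x)=\frac1{t_j}+\sum_i\min\Big(1,\frac{\Delta_{ij}(x)^2}{\gamma_i^2}\Big).$$
In both parts of Theorem 2.1, the number of passes is controlled by the total influence
$$W=\sum_s\sum_jP_j(X_s)\,\iota_j(X_s),$$
where $s$ runs over the times at which an adaptive allocation is made.

**Lemma 4.1.** *In the setting of Theorem 2.1(b):*

*(i) Except with negligible probability, the trial does not stop during a leap from $x$, and $\iota_j(X_s)\ge c_0\iota_j(x)$ throughout that leap for every $j$.*

*(ii) $\mathbb EW\le C\Lambda^5$.*

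Part (ii) says that a trial cannot spend many passes near the threshold without crossing it.

## 5. Discussion: Scope and open questions

For S-BRAR with a fixed number of arms, adaptation after every patient does not force an exact simulation to spend time on every patient. With two arms, the running time is polynomial in the length of the output. No limiting model is substituted for the trial, so Monte Carlo error is the only error in Corollary 2.2.

The exponents in the proof are very large and have not been optimised. With our value of $R$, Algorithm 1 would make no leap in a trial of realistic size. The practical recommendations of Kaddaj et al. (2024) are therefore unaffected.

We do not cover tuned or blocked allocation rules, a growing number of arms, or response probabilities tending to 0 or 1. Tuning generally destroys the martingale property used in Lemma 3.2. Polylogarithmic time for three or more arms remains open. It would follow from Lemma 3.1 with a degree $D$ depending only on $k$.

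## Appendix A. Proofs and auxiliary results

The lemmas depend on one another in the order A.1, 2.4, 3.1, 3.2, 3.3, 4.1, 2.3.

### A.1 Proof of Theorem 2.1

*Exactness.* At real states in $\mathcal D(x)$, Lemma 2.4(i) gives $P_{j^*}\ge1/(2k)$ and
$$\sum_{j\notin J}P_j\le2\sum_{j\notin J}w_j\le\rho P_{j^*}.$$
Hence $P\ge(1-\rho)Q$ at every state, and Step 7 uses a probability vector. Using $Q$ for unmarked patients and that vector for marked patients reproduces $P$. So the algorithm visits a subsequence of the states of an exact S-BRAR trial.

*Cost.* By Lemmas 2.3 and A.1, a pass has conditional expected cost $R^{O(1)}$. It remains to count the passes.

In case (a), $\mathbb EW$ is the expected sum of $1/t_j$ over the allocations made, so it is at most $k(1+\log n)$. Together with Lemma 4.1(ii), this gives $\mathbb EW\le C\Lambda^5$ in both cases.

By Hoeffding's inequality for the responses on each arm, all states are regular except with negligible probability. There are at most $n$ passes. By (3) and Lemmas 2.4 and 4.1(i), outside a negligible event every state $X_s$ in a leap from $x$ satisfies
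$$\iota_j(X_s)\ge c_0\iota_j(x),\qquad w_j\le2P_j(X_s)+3/n$$
for all $j$, and $w_j\le4P_j(X_s)$ for $j\in J$.

An arm outside $J$ has $w_j<3/n$ or $\iota_j(x)\ge R^{-4}/2$. Therefore
$$\rho\le C\Big(\frac1n+R^4\sum_jP_j(X_s)\iota_j(X_s)\Big).$$
Counting the patients in Step 2 as marked, the expected number of marked patients is at most $C(1+R^4\mathbb EW)$.

A pass without a marked patient either ends at a time in $\mathcal P$ or, by Step 4, adds at least $c_0R^{-3}$ to $W$. The expected number of passes is thus at most $|\mathcal P|+CR^4\Lambda^5$.

Finally, the burn-in consists of $k$ one-armed trials. The same algorithm applies to these with $P_0=1$. ∎

### A.2 Proof of Lemma 2.3

Assume $L\ge1$, and work in the window $(x,L)$. Let $\nu=2|J|-1$, and let $Y\in\mathbb Z^\nu$ count the patients of each type $(j,y)\ne(j^*,0)$ with $j\in J$. By (3) and Lemma 4.1(i), except with negligible probability the leap stays in $\mathcal D(x)$ and does not stop. Its final state is then an injective affine function of $Y$, and we identify the two. Let $\mu$ be the exact law of the final state.

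*A box containing $Y$.* The function $g$ is linear in $\theta$, so we may define $g$, $G$ and $\sigma$ for all $\theta\in\mathbb R^\nu$. With $S=(\Lambda^{-2}\mathbb Z\cap[0,1])^{2|J|}$, consider the quadratic form
$$\sum_{z\in S}g(z)^2+\sigma^2+|\theta|_2^2.$$
Its eigenvalues lie in $[1,n^3]$. Using Lemma A.1, compute a rational matrix $M$ such that $|M\theta|_2$ is within a factor 2 of the square root of this form. Lemma 3.2(i), the bound $|S|\le K_0$ and homogeneity give
$$K^{-1}|M\theta|_2\le G+\sigma+|\theta|_\infty\le K|M\theta|_2.\tag{5}$$

Let $\bar y$ be the mean of $Y$ under the frozen walk, approximated to within 1 by an integer vector. The conditional mean of $\theta_{a_{s+1}}$ differs from its frozen value by $g(Z_s)/L$. By (3) and Freedman's inequality, for each fixed $\theta$,
$$|\theta\cdot(Y-\bar y)|\le G+C\Lambda(\sigma+|\theta|_\infty)$$
except with negligible probability. Taking for $\theta$ the columns of $M^{-1}$ gives $|M^{-\top}(Y-\bar y)|\le C\Lambda K$.

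Round the columns of $K^2M^\top$ to integer vectors $l_1,\dots,l_\nu$. The matrix with columns $M^{-\top}l_i$ equals $K^2I+O(1)$. So, except with negligible probability, $Y$ lies in
$$\mathcal F=\mathbb Z^\nu\cap\Big(\bar y+\sum_i[-\tfrac12,\tfrac12)\,l_i\Big).$$
This set represents each class modulo the lattice $\mathcal L$ generated by the $l_i$ exactly once. Its size is $N=|\det(l_1,\dots,l_\nu)|\le n^{4k}$.

*Approximating $\mu$.* Fourier inversion on $\mathbb Z^\nu/\mathcal L$ gives, for $y\in\mathcal F$,
$$\mu(y)=\frac1N\sum_\theta\varphi(\theta)e^{-\mathrm i\theta\cdot y}+\mathrm{negl}.$$
The sum is over the $N$ frequencies $\theta\in[-\pi,\pi)^\nu$ with $\theta\cdot l_i\in2\pi\mathbb Z$ for all $i$.

Let $\Theta$ consist of those with $|M\theta|_2\le2\pi K^8$. For these, the integers $\theta\cdot l_i/2\pi$ are $O(K^{10})$, and they determine $\theta$. Thus $\Theta$ can be listed in time $R^{O(1)}$.

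By (5), Lemma 3.3(i) applies outside $\Theta$ and Lemma 3.3(ii) applies inside it. We obtain a deterministic rational function $\hat\mu$ on $\mathcal F$, computable in time $R^{O(1)}$, with
$$|\hat\mu-\mu|=\mathrm{negl},\qquad|\hat\mu|\le2|\Theta|/N.$$

*Removing the error.* Let $\epsilon=n^{-C_*}$ for an integer constant $C_*$, and put $\mu_-=(\hat\mu-\epsilon/(4N))_+$. For large $n$, we have $\mu_-\le\mu$, and $\mu_-$ has mass at least $1-\epsilon$. Its normalisation $\mu_0$ therefore satisfies $(1-\epsilon)\mu_0\le\mu$.

A uniform point of $\mathcal F$ is obtained by reducing a uniform point of $\{0,\dots,N-1\}^\nu$ modulo $\mathcal L$. Accepting it with probability $N\mu_-(y)/(2|\Theta|)$ samples $\mu_0$ after $O(|\Theta|)$ attempts on average.

Do this with probability $1-\epsilon$. Otherwise, sample from $(\mu-(1-\epsilon)\mu_0)/\epsilon$, computing $\mu$ by the forward recursion over all states and $\mu_0$ by enumeration. By Lemma A.1, this branch has expected cost $O(n^{C})$, with an exponent independent of $C_*$. Choose $C_*$ larger than that exponent. The output has law exactly $\mu$, and the expected cost is $R^{O(1)}$. ∎

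### A.3 Proof of Lemma 2.4

Fix $j\in J$ and omit the subscript. Let $u$ be the log-odds minus $\log(p/(1-p))$. Its posterior density is proportional to $\exp(du-tI(u))$, where
$$I(u)=\log(1-p+pe^u)-pu,\qquad c_0\min(u^2,|u|)\le I(u)\le u^2/8.$$
The normalising integral is at least $c_0/\sqrt t$. Passing from $x$ to $x'$ multiplies the integrand by $e^{\psi}$, where $\psi=(d'-d)u-(t'-t)I(u)$.

Take a large constant $C_1$. On $|u|\le C_1\Lambda/\sqrt t$ we have $\psi=O(1/\Lambda)$. Elsewhere $|du|+|\psi|\le tI(u)/2$, so both integrands have negligible absolute integral there. The new normalising integral is therefore non-zero, the extension is holomorphic, and the new density is
$$\hat f_j=(1+o(1))f_j+\text{a function of negligible }L^1\text{ norm}.\tag{6}$$
This also proves the concentration statement in (iii).

Integrating the product of the densities over the set where arm $i$ is best gives (i).

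For $i\ne j$, that set is the set where $i$ is best among the arms other than $j$, with a subset of $\{j\text{ is best}\}$ removed. The integral over the first set does not depend on arm $j$. The integral over the removed set has modulus at most $2P_j(x)+\mathrm{negl}$. This proves (ii) for $i\ne j$, and the case $i=j$ follows from (i).

At real states, $|(\log f_j)'|\le t_j$, so $f_j\le t_j\le Cn$. Substituting (6) into (1) now gives the rest of (iii). For $\Delta_{jj}$, note that all terms of the sum in (1) have the same sign. ∎

### A.4 Proof of Lemma 3.1

By (4), setting to zero the coordinates of the arms that are not large changes $g$ by at most $C\Lambda^4R^{-1/2}$ on $|z|\le\Lambda^4$. Let $\bar g$ be the Taylor polynomial of degree $D$ of the resulting function. By Cauchy's estimate along complex lines, the Taylor remainder is at most
$$2(\Lambda^4/R)^{D+1}\sup_{|z|\le R}|g|.$$
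For $k\ge3$ this is at most $R^{-1/2}$, because $|g|\le Cn$ and $R^{D/2}\ge n^2$. If $|J|=1$, then $g=0$. For $k=|J|=2$, it suffices to prove
$$\sup_{|z|\le R}|g|\le C\Lambda^4RG+\mathrm{negl}.\tag{7}$$

In this case $g=\ell(\xi_1-\xi_0)(P_1(z)-P_1(0))$. Take $f_j$, $F_j$ and $t_j$ at the start $x'$ of the window, where Lemma 2.4 also applies. Put
$$H=\int f_0f_1,\qquad\Omega=\sup_{|z|\le\Lambda^4}|P_1(z)-P_1(0)|.$$
Since $|v_{jy}|\le m_j^{-1/2}$, equation (1) and the Schwarz lemma give
$$H/t_j\le|\Delta_{1j}|\le2\Omega/\sqrt{m_j}.\tag{8}$$

Now take a point of $\mathcal D(x')$, with densities $\hat f_j$ and distribution functions $\hat F_j$. Resetting arm $j$ to its value at $x'$ changes $P_1$ by $\pm\int(\hat F_j-F_j)\hat f_{1-j}$. By (6),
$$|\hat F_j-F_j|\le\min(F_j,1-F_j)+\mathrm{negl}.$$
The density $f_j$ is log-concave, so $f_j\circ F_j^{-1}$ is concave. This gives $\min(F_j,1-F_j)\le f_j/\max f_j$. By Lemma 2.4(iii), $\max f_j\ge c_0\sqrt{t_j}/\Lambda$. Using (6) again, the change in $P_1$ is at most $C\Lambda H/\sqrt{t_j}+\mathrm{negl}$.

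This bound holds while the scaled coordinates of arm $j$ are at most $\sqrt{t_j/m_j}/\Lambda^3$. On $|z|\le R$, the Schwarz lemma and (8) improve it to
$$C\Lambda^4RH\sqrt{m_j}/t_j+\mathrm{negl}\le C\Lambda^4R\Omega+\mathrm{negl}.$$
Resetting the two arms in turn proves (7). ∎

### A.5 Proof of Lemma 3.2

We use an elementary inequality of Cartan type. Let $q$ be a polynomial of degree at most $D$ in at most $2k$ variables, and let $z^*$ be a complex point. Let $Z$ have independent coordinates, each either spread or equal to the corresponding coordinate of $z^*$. Then, with probability at least $3/4$,
$$|q(z^*)|\le|q(Z)|\,\big(1+\Lambda^3|Z-z^*|\big)^{2kD}.\tag{9}$$

To prove this, replace the coordinates of $z^*$ by those of $Z$ one at a time. At each stage, factorise the resulting polynomial in one variable; there is nothing to prove if it vanishes identically. A spread coordinate falls within $\Lambda^{-3}$ of some root with probability at most $1/(8k)$. Otherwise, each linear factor shrinks by at most the factor $1+\Lambda^3|Z-z^*|$. When $|Z-z^*|\le2\Lambda^4$, the multiplier in (9) is at most $K_0$.

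(i) Fix $z_0\in S$. Since $\bar g(0)=0$, Lemma 3.1 gives a point $z^*$ with $|z^*|\le\Lambda^4$ and $|\bar g(z^*)-\bar g(z_0)|\ge G/3$. Apply (9) to $\bar g-\bar g(z_0)$. Some $z\in S$ has $|\bar g(z)-\bar g(z_0)|\ge G/(3K_0)$, and Lemma 3.1 transfers the bound to $g$.

(ii) First fix a real vector $\tau$ with $|\tau|\le\Lambda^3$, keeping the coordinates of arms that are not large at zero. Let $S$ consist of the points $(\tau',\zeta)$ with
$$\tau_j'\in[\tau_j-1,\tau_j],\qquad m_j(\tau_j-\tau_j')\in\mathbb Z,\qquad|\zeta_j|\le1$$
for each large arm.

From such a point, add $m_j(\tau_j-\tau_j')$ imaginary patients to each large arm, with responses drawn from the predictive distribution. This leads to a point $(\tau,\zeta')$. By Lemma 2.4(iii) and Hoeffding's inequality, $|\zeta'|\le\Lambda^2$ except with negligible probability.

The function $g$ is an affine combination of the $P_i$. This combination is defined, and bounded by $Cn$, at all real states. The martingale property therefore gives
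$$g(\tau',\zeta)=\mathbb E\,g(\tau,\zeta').$$
By (i), the oscillation of $g(\tau,\cdot)$ on $|\zeta'|\le\Lambda^2$ is at least $G/(5K_0)$. By Lemma 3.1 and the mean value theorem, there are a large arm $j$ and a real point $\zeta^*$ with $|\zeta^*|\le\Lambda^2$ such that
$$|\partial\bar g/\partial\zeta_j(\tau,\zeta^*)|\ge G/(12k\Lambda^2K_0).\tag{10}$$

Now condition on the allocations of the frozen walk. They determine its final value of $\tau$. With probability $1-o(1)$, we have $|\tau|\le\Lambda^3$ and each large arm receives at least $c_0m_j/\Lambda^3$ patients.

The final $\zeta$-coordinates of the large arms are then independent shifted and scaled binomials. Each gives mass $O(\Lambda^{-3/2})$ to an interval of length $2\Lambda^{-3}$, so each is spread. Apply (9) to $\partial\bar g/\partial\zeta_j$ and use (3) and (10). With probability at least $3/4-o(1)$, the endpoint satisfies $|z'-z|\le\Lambda$ and $|\partial\bar g/\partial\zeta_j(z')|\ge2G/K$. Cauchy's estimate for $g-\bar g$ completes the proof. ∎

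### A.6 Proof of Lemma 3.3

In Steps 1–5 we assume that $G+\sigma\le K^{10}$.

**Step 1: Making the coefficients periodic.** Take the function of period $4\Lambda^3$ that equals the identity on $[-2\Lambda^3,2\Lambda^3)$, and let $\chi$ be its convolution with the standard normal density. Then $\chi$ is entire and is real on $\mathbb R$. On $|\operatorname{Im}z|\le1$ it satisfies $|\chi|\le4\Lambda^3$. If also $|\operatorname{Re}z|\le\Lambda^3$, then $\chi(z)-z$ is negligible.

Apply $\chi$ to each coordinate, and set $\tilde Q=Q\circ\chi$ and $\tilde g=g\circ\chi$. On the tube $|\operatorname{Im}z|\le1$, we have $|\tilde g|\le G$. There the Schwarz lemma also gives $|\tilde Q_j-Q_j(0)|\le\eta w_j$, where $\eta=C\Lambda^3/R$. Define
$$A_jf(z)=p_je^{\mathrm i\theta_{j1}}f(z+v_{j1})+(1-p_j)e^{\mathrm i\theta_{j0}}f(z+v_{j0}),\qquad \bar A=\sum_jQ_j(0)A_j,$$
$$T=\sum_j\tilde Q_jA_j,\qquad T_0=e^{\mathrm i\tilde g/\ell}\bar A,\qquad V=T-T_0.$$
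At real points $\tilde Q$ is a probability vector, so $T$ does not increase the supremum norm over real points. By (3), $\varphi(\theta)=T^\ell1(0)+\mathrm{negl}$. In terms of the frozen walk started at $z$,
$$T_0^bf(z)=\mathbb E\Big[\exp\Big(\mathrm i\sum_{s=1}^b\theta_{a_s}+\frac{\mathrm i}{\ell}\sum_{s=0}^{b-1}\tilde g(Z_s)\Big)f(Z_b)\Big].\tag{11}$$

**Step 2: Expanding around the frozen walk.** For holomorphic $f$, write
$$\|f\|_{h',r}=\sup\{|f(z)|:|\operatorname{Im}z|\le h',\ |\operatorname{Re}z|\le r\}.$$
Put $h=1/(G+2)$ and $\delta=h/(4\Lambda)$. Below, $h/2\le h'\le h$.

By Cauchy's estimate, the first and second derivatives of $\tilde g$ are at most $CG$ on the tube of width $1/2$. Hence $|\tilde g(z)-\tilde g(\operatorname{Re}z)|\le C$ on the tube of width $h$. For $b\le\ell$, equations (3) and (11) give
$$\|T_0^bf\|_{h',r}\le e^{Cb/\ell}\|f\|_{h',r+\Lambda}+\mathrm{negl}\cdot\|f\|_{h',\infty}.\tag{12}$$
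The last term is absent when $r=\infty$.

Write $A_j=1+\mathrm i\xi_j+E_j$. Since $\sum_j(\tilde Q_j-Q_j(0))=0$,
$$V=\sum_j(\tilde Q_j-Q_j(0))E_j+\frac{\mathrm i\tilde g}{\ell}(1-\bar A)-\Big(e^{\mathrm i\tilde g/\ell}-1-\frac{\mathrm i\tilde g}{\ell}\Big)\bar A.$$
Let $[f]$ bound $f$ and its first two derivatives at real translates of $z$ by at most 1. The mean step on arm $j$ is $(1/m_j,0)$. Taylor's theorem and the Cauchy–Schwarz inequality therefore give
$$|E_jf|\le C\Big(\theta_{j0}^2+\theta_{j1}^2+\frac1{m_j}\Big)[f],\qquad |(1-\bar A)f|\le\frac{C(\sigma+1)}{\sqrt\ell}[f],\qquad \frac{|\tilde g|}{\ell}\le\frac{C\eta\sigma}{\sqrt\ell}.$$
Consequently,
$$|Vf|\le C\eta(\sigma+1)^2[f]/\ell.\tag{13}$$
Since $\sigma\le K^{10}$, $\delta^{-1}\le K^{11}$ and $R=K^{50}$, Cauchy's estimate yields
$$\|Vf\|_{h'-\delta,r}\le\|f\|_{h',r+2}/(2\ell).\tag{14}$$

For $s\le\ell$, expand $(T_0+V)^s1$ into words. Let $u_s$ be the sum of the words with fewer than $\Lambda$ letters $V$. There are at most $\ell^m$ words with $m$ such letters. For $m\le\Lambda$, (12) and (14) bound each of them by $C(2\ell)^{-m}$ on the tube of width $h/2$. Hence
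$$\|u_s\|_{h/2,\infty}\le C,\qquad\|Tu_s-u_{s+1}\|_{0,\infty}\le C2^{-\Lambda}.\tag{15}$$
In particular, $\varphi(\theta)=u_\ell(0)+\mathrm{negl}$.

**Step 3: Computing $\varphi$.** Work in $L^2$ of the torus with period $4\Lambda^3$. Let $\Pi$ project onto the modes $e^{\mathrm i\omega\cdot z}$ with $|\omega|\le K^{11}$. There are $R^{O(1)}$ such modes.

The operator $T_0$ has $L^2$ norm at most 1. The operators $E_j$ and $1-\bar A$ are Fourier multipliers, so the estimates leading to (13) also give
$$\|V\Pi\|\le C\eta(\sigma+1)^2K^{22}/\ell\le1/\ell.$$
Thus the first $\ell$ powers of $\Pi T\Pi$ have norm at most $e$.

By (15), the Fourier coefficients of $u_s$ are at most $Ce^{-h|\omega|/2}$. So $u_s-\Pi u_s$ is negligible, and hence so is $\Pi u_{s+1}-\Pi T\Pi u_s$. Summing these errors, and comparing norms on the range of $\Pi$, gives
$$\varphi(\theta)=(\Pi T\Pi)^\ell1(0)+\mathrm{negl}.$$

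The entries of this matrix are explicit combinations of Fourier coefficients of the $\tilde Q_j$. These functions are bounded on the tube of width 1, so the trapezoidal rule with spacing $K^{-12}$ gives the coefficients with negligible error. The required values come from Lemma A.1 and the Fourier series of $\chi$.

Repeated squaring uses $O(\log n)$ matrix products and amplifies errors by $n^{O(1)}$. A precision of $O(\Lambda)$ bits therefore suffices. This proves (ii).

**Step 4: Contraction of $T_0$.** Suppose also that $G+\sigma\ge K^7$. We claim that there is an integer $1\le b\le\ell/(2\Lambda^2)$ such that, for $r\le\Lambda^3/2$,
$$\|T_0^bf\|_{h'-\delta,r}\le(1-c_0)\|f\|_{h',r+2\Lambda}+\mathrm{negl}\cdot\|f\|_{h',\infty}.\tag{16}$$

*Case $G<K^5$.* Then $K^6\le\sigma\le C\sqrt\ell$. Take $b=\lceil\ell/\sigma^2\rceil$. The type $(j^*,0)$ has phase zero and probability at least $c_0$, so
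$$|\mathbb Ee^{\mathrm i\theta_{a_1}}|^b\le(1-c_0\sigma^2/\ell)^b\le e^{-c_0}.$$
In (11), the term involving $\tilde g$ is at most $Gb/\ell=o(1)$. By (3) and Cauchy's estimate, replacing $f(Z_b)$ by $f(z)$ costs at most
$$C\delta^{-1}\sqrt{b/\ell}\;\|f\|_{h',r+2\Lambda}+\mathrm{negl}\cdot\|f\|_{h',\infty}.$$
Here $\delta^{-1}\sqrt{b/\ell}\le C\Lambda/K=o(1)$, which proves (16).

*Case $G\ge K^5$.* By (4), $\ell\ge R$. Put
$$b_1=\lfloor\ell/\Lambda^3\rfloor,\qquad b_2=\lceil\ell(K/G)^{2/3}\rceil,\qquad b=b_1+2b_2.$$
Consider $T_0^{2b_2}f$ at a point whose real part $z'$ is as in Lemma 3.2(ii), and let $\lambda=|\partial\tilde g/\partial\zeta_j(z')|$. Then $\lambda\ge G/(2K)$. Also $\lambda\le CG$ and, by (4), $\lambda\le Cm_j/R$. Multiplying the last two bounds gives $\lambda\le\sqrt{m_j}$.

In (11), replace $\tilde g(Z_s)$ by the linearisation of $\tilde g$ at $z'$, evaluated at $\operatorname{Re}Z_s$. Since $\mathbb E|Z_s-Z_0|^2\le Cs/\ell$, the expected absolute change in the exponent is at most
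$$CG(b_2/\ell)^2+Cb_2/\ell=o(1).$$

Pair step $s$ with step $s+b_2$ for $1\le s\le b_2$, and condition on the unordered pairs. Their orders are independent and uniform. Exchanging a pair changes neither the endpoint nor $\sum_s\theta_{a_s}$. It changes the linearised phase by
$$\pm2\vartheta_s,\qquad \vartheta_s=\frac{b_2}{2\ell}\nabla\tilde g(z')\cdot(v_{a_s}-v_{a_{s+b_2}}).$$
The conditional expectation therefore has modulus $|f(Z_{2b_2})|\prod_s|\cos\vartheta_s|$.

Consider the two pairs made of type $(j^*,0)$ and either $(j,1)$ or $(j,0)$. Each has probability at least $c_0w_j$. Their angles differ by $\vartheta=b_2\lambda/(2\ell\sqrt{m_j})\le1$, so one of the angles is at distance at least $\vartheta/2$ from $\pi\mathbb Z$. The pairs are independent and $m_j=\ell w_j$, so
$$\mathbb E\prod_s|\cos\vartheta_s|\le\exp(-c_0b_2w_j\vartheta^2)=\exp\Big(-\frac{c_0}{4}\Big(\frac{b_2}{\ell}\Big)^3\lambda^2\Big)\le e^{-c_0/16}.$$

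Thus $T_0^{2b_2}$ contracts by a fixed factor at these points, up to the negligible term from (3). At other points, (12) bounds its expansion by $1+o(1)$. By Lemma 3.2(ii), the first $b_1$ steps reach a contracting point with probability at least $1/2$, and their weight in (11) has modulus $1+o(1)$. This proves (16).

**Step 5: Decay for $K^7\le G+\sigma\le K^{10}$.** A word of length $\ell$ with $m<\Lambda$ letters $V$ contains a run of at least $\ell/(2\Lambda)\ge\Lambda b$ letters $T_0$. Replace each $V$ by $2\ell V$. By (12) and (14), all intermediate functions are then bounded by $C$ on their tubes.

Apply (16) $\Lambda$ times within the run. The result is negligible for $|\operatorname{Re}z|\le\Lambda^3/4$. By (12) and (14), the remaining letters keep it negligible while shrinking this radius by $O(\Lambda^2)$. The total loss of tube width is at most $2\Lambda\delta=h/2$.

So the original word is at most $(2\ell)^{-m}\,\mathrm{negl}$ at $z=0$. Summing over the words shows that $u_\ell(0)$, and hence $\varphi(\theta)$, is negligible.

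**Step 6: Decay for $G+\sigma>K^{10}$.** Condition on the first $\lfloor\ell/2\rfloor$ patients. The remaining patients form a new window, with quantities $\varphi'$, $G'$ and $\sigma'$. The Markov property gives $|\varphi(\theta)|\le\mathbb E|\varphi'(\theta)|$.

Except with negligible probability, the new window starts at a point $z'$ with $|z'|\le\Lambda$. Clearly $\sigma'\ge\sigma/2$. If $G\ge1$, Lemma 3.2(i) applied to the real unit cube about $z'$ gives $G'\ge G/K$. In all cases, $G'+\sigma'\ge K^7$.

Repeat until $G+\sigma\le K^{10}$, and then apply Step 5. This happens within $O(\log n)$ halvings, because a window of length 1 has $G+\sigma\le C$. The starting state moves by $O(\Lambda\log n)\le\Lambda^2$ in total, as Section 3.1 requires for the window $(x,L)$. For any other initial window the same proof applies, since no estimate changes if that bound is doubled. This proves (i). ∎

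### A.7 Proof of Lemma 4.1

(i) Take $\gamma_i$ and $\iota_j$ at the start $x$ of the leap. While the path remains in $\mathcal D(x)$, regularity and Lemma 2.4(iii) give, for $j\in J$,
$$|\Delta_{ij}|\le3\gamma_i\sqrt{\iota_j},\qquad|p_j-\alpha_j/t_j|\le C\Lambda\sqrt{\iota_j}.$$
Recall that $\iota_j\le R^{-4}$ and $Lw_j\iota_j\le R^{-3}$. By (2), the process $P_i(X_s)/\gamma_i$ has increments $O(R^{-2})$, total absolute drift $O(\Lambda R^{-3})$ and total conditional variance $O(R^{-3})$.

By (3) and Freedman's inequality, $|P_i(X_s)-P_i(x)|\le\gamma_i/2$ throughout the leap, except with negligible probability. This rules out stopping. With Lemma 2.4(iii), it also gives the lower bound on $\iota_j(X_s)$, since negligible terms are absorbed by $1/t_j$.

(ii) Fix $i$. Let $\Psi_s=\log\gamma_i(X_s)$ until the threshold is crossed, and $\Psi_s=-\Lambda$ afterwards. One step increases $\Psi$ by at most $4k\log n$, and a crossing decreases it by at least $\Lambda/2$.

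Suppose that arm $j$ is assigned at a regular state, and put $r=|\Delta_{ij}|/\gamma_i$. We claim that
$$\mathbb E[\Psi_{s+1}-\Psi_s\mid X_s,j]\le-c_0\min(1,r^2)+C\Lambda^4/t_j.\tag{17}$$
This is immediate if $t_j<\Lambda^3$. Otherwise, let $U$ be the relative change in $\gamma_i$. By (2) and regularity,
$$\kappa r/2\le|U|\le r,\qquad|\mathbb EU|\le r\Lambda/\sqrt{t_j},$$
and the two responses give opposite signs.

If $r>2/\kappa$, one of the responses stops the trial. The left side of (17) is then at most $4k\log n-\kappa\Lambda/2\le-1$.

If $r\le2/\kappa$, then $\Psi_{s+1}-\Psi_s\le U-c_0U^2$ whether or not the trial stops. Taking expectations and using the inequality of arithmetic and geometric means gives (17).

Now sum (17) over the trial. The range of $\Psi$ has length $\Lambda$, the sum of the terms $1/t_j$ is at most $k(1+\log n)$, and irregular states contribute a negligible amount. Summing over $i$ gives $\mathbb EW\le C\Lambda^5$. ∎

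### A.8 Additional results

**Lemma A.1.** *Given real parameters in $[1,Cn]$ to sufficient precision, $P_j$ can be computed to within $2^{-r}$ in time polynomial in $r$ and $\log n$.*

*Moreover, suppose that a distribution on $n^{O(1)}$ ordered points has a distribution function computable to $r$ bits in time $\mathcal T r^{O(1)}$. Then it can be sampled exactly in expected time $\mathcal T(\log n)^{O(1)}$.*

*Proof.* The log-odds density $f$ is proportional to $e^{\alpha u}(1+e^u)^{-\alpha-\beta}$. Put $s^2=1/\alpha+1/\beta\le2$. At the mode, $-(\log f)''=s^{-2}$. The modulus of $(\log f)''$ changes by a bounded factor when a real point is shifted by a complex number of modulus at most $s$.

By concavity of $\log f$, the interval on which $f\ge2^{-r}\max f$ has length $O(rs)$ and omits mass $O(2^{-r})$. On this interval, Taylor's formula about the mode gives $s^2|(\log f)''|\le Cr$, and hence $s|(\log f)'|\le Cr^2$. So $|f|\le e^{Cr^2}\max f$ within complex distance $s$ of the interval.

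Taylor polynomials of degree $O(r^2)$ on $O(r)$ pieces therefore approximate $f/\max f$ to within $2^{-r}$. Their coefficients are found by power series arithmetic. Normalising, multiplying and integrating these piecewise polynomials gives $P_j$ with error $O(2^{-r})$, using polynomially many bits and operations.

For the second statement, invert the distribution function by binary search. Reveal the bits of a uniform variable, and increase the precision, until each comparison is decided. More than $r$ bits are needed with probability at most $n^{O(1)}2^{-r}$. ∎
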